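# Semi-decentralized Douglas–Rachford Equilibrium Seeking in Merely Monotone Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belgioioso and Grammatico proved convergence of a semi-decentralized Douglas–Rachford algorithm for generalized aggregative games under a monotonicity condition on an extended space. They asked whether monotonicity of the game itself would suffice. We first observe that their condition excludes any effect of the aggregate on the agents' marginal costs. We then prove that the unchanged algorithm converges in every monotone game with Lipschitz coupling and a KKT point, under an explicit step-size bound. The last-iterate residual is $o(1/\sqrt k)$. Strategy sets may be unbounded, and the nonsmooth part of the costs may depend on the aggregate. A companion algorithm computes Nash equilibria and, with anchoring, attains an $O(1/k)$ residual.

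## I. Introduction

### Equilibrium seeking through a coordinator

In an aggregative game, each cost depends on the other agents only through their average strategy. This suggests algorithms in which a coordinator collects averages and broadcasts a few common signals. The Douglas–Rachford (DR) algorithm of [1] does so with fixed steps, using one proximal best response and one communication round per iteration.

Its convergence theorem [1, Th. 1] requires monotonicity when the aggregate is treated as an independent variable. Two problems are left open in [1, §VI]: to assume monotonicity of the original game instead, and to compute Nash equilibria.

### Critical review of the available guarantees

Later work handles monotone games with other algorithms. The single-round method of [2] needs a separable nonsmooth part and a monotone Lipschitz pseudo-gradient. The proximal method of the same paper needs linearly coupled costs. Luo, Rodomanov and Stich [4] obtain an ergodic $O(1/k)$ gap bound for smooth coupling, with two rounds per iteration.

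The closest work is that of Latafat, Tatarenko and Bemporad [3], whose steps are limited only by the coupling between players. They consider differentiable costs and enforce the shared constraints jointly. Their first method adds a gradient correction to the best response and has a best-iterate $O(1/\sqrt k)$ residual. Their second uses two best responses and has a last-iterate rate, under a condition stronger than monotonicity.

For the sum of a monotone Lipschitz map and a maximally monotone operator, anchored reflected methods attain $O(1/k)$ residuals [5], [7]. These results do not cover the algorithm of [1], nor costs whose nonsmooth part depends on the aggregate.

### Why should the DR iteration converge?

The coordinator in [1] implicitly predicts the next average. We show that its prediction error is a filtered *second difference* of the iterates. The algorithm is therefore an inexact proximal-point method, related to Malitsky's reflected gradient method [6]. A potential used for that method by Cai and Zheng [7] shows that the errors are square summable. Our main technical step is to prove that they are summable.

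### Contribution of this paper

Theorem 1 solves the first open problem, removes compactness and adds last-iterate rates. It recovers [1, Th. 1], with its full parameter range, when the coupling constants vanish. Theorem 2 solves the second problem. In comparison with [3], monotonicity alone thus gives convergence and a last-iterate rate with a single decentralized best response, without gradients or differentiability. Proposition 2 shows that a step-size bound cannot be avoided.

### Basic notation

We write $\operatorname{col}$ for stacking, $\mathrm N_S$ for the normal cone of $S$, and $\operatorname{zer}$ for the set of zeros. For $P\succ0$, $\|w\|_P^2=w^\top Pw$. Subdifferentials are taken in the first argument.

### Operator-theoretic background

We use the following facts [9]. A monotone operator $T$ is maximal if and only if $\mathrm{Id}+T$ is onto (Minty). In that case its graph is closed, $(\mathrm{Id}+T)^{-1}$ is nonexpansive, and adding a monotone affine map preserves maximality. If $J$ is nonexpansive and has fixed points, then $z^k=\frac1{k+1}z^0+\frac k{k+1}Jz^{k-1}$ converges to the fixed point nearest to $z^0$ [10].

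## II. Monotone generalized aggregative games

### A. Mathematical formulation

Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty closed convex set $\Omega_i\subseteq\mathbb R^n$. Put $\Omega=\prod_i\Omega_i$ and $\hat x=Mx=\frac1N\sum_ix_i$. Given $A=[A_1,\dots,A_N]$, $b=\sum_ib_i\in\mathbb R^m$ and real-valued costs $f_i$, the game is
$$\min_{x_i\in\Omega_i}f_i(x_i,Mx)\quad\text{s.t. }Ax\le b,\qquad i=1,\dots,N.\tag{1}$$

### B. Aggregative and Nash equilibria

We treat both equilibrium concepts by writing the cost as $\varphi_i(x_i,M_ix)$.

- *Aggregative case:* $\varphi_i=f_i$ and $M_i=M$.
- *Nash case:* $\varphi_i(z,p)=f_i(z,\frac zN+p)$ and $M_ix=\frac1N\sum_{j\ne i}x_j$.

Let $F(x)=\prod_i\partial\varphi_i(x_i,M_ix)$. A feasible $x^*$ is a variational equilibrium if some $v\in F(x^*)$ satisfies $v^\top(x-x^*)\ge0$ for all feasible $x$. It is called a v-GAE in the first case and a v-GNE in the second.

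**Standing Assumption 1 (Convexity and Lipschitz coupling).** Each $\varphi_i(\cdot,p)$ is convex. There are $\ell_i\ge0$ such that, for all $z,z'\in\Omega_i$ and $p,p'\in\mathbb R^n$,
$$|\varphi_i(z,p)-\varphi_i(z',p)-\varphi_i(z,p')+\varphi_i(z',p')|\le\ell_i\|z-z'\|\|p-p'\|.\tag{2}$$

**Standing Assumption 2 (Monotone game).** $F$ is monotone on $\Omega$.

**Remark 1.** Condition (2) requires no smoothness. For example, take
$$f_i(z,\sigma)=g_i(z)+\tfrac\ell2\|z\|^2+\pi(\sigma)\|z\|,$$
with $g_i$ convex and $\pi\ge0$ an $\ell$-Lipschitz price. In the aggregative case, (2) holds with $\ell_i=\ell$. The game is monotone, because the last term contributes at least $-\ell\|\hat x-\hat x'\|\sum_i\|x_i-x_i'\|\ge-\ell\|x-x'\|^2$ to the monotonicity inequality. For nonconstant $\pi$, this cost is not a function of $z$ plus a function differentiable in $z$. □

## III. Equilibria as zeros of a monotone operator

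For $w=\operatorname{col}(x,\lambda)$, define the KKT operator
$$T(w)=\begin{bmatrix}F(x)+\mathrm N_\Omega(x)+A^\top\lambda\\ \mathrm N_{\mathbb R^m_{\ge0}}(\lambda)+b-Ax\end{bmatrix}.$$
The $x$-component of any zero of $T$ is a variational equilibrium.

**Lemma 1.**

1. If $v\in\partial\varphi_i(z,p)+\mathrm N_{\Omega_i}(z)$ and $p'\in\mathbb R^n$, then $v+\xi\in\partial\varphi_i(z,p')+\mathrm N_{\Omega_i}(z)$ for some $\xi$ with $\|\xi\|\le\ell_i\|p-p'\|$.
2. $T$ is maximally monotone.
3. If $\Omega$ is compact and Slater's condition holds, as in [1], then $\operatorname{zer}T\neq\varnothing$. □

**Standing Assumption 3 (Solvability).** $\operatorname{zer}T\ne\varnothing$.

Assumption 3 of [1] asks for monotonicity of
$$(x,\sigma)\mapsto\Big(\prod_i\partial f_i(x_i,\sigma)\Big)\times\{0\}.\tag{3}$$
The proof of [1, Lemma 1] takes this map to have full domain, so each $f_i(\cdot,\sigma)$ is finite and convex there as well. The next observation has a known analogue for partial-decision information [8].

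**Proposition 1.** If the $f_i(\cdot,\sigma)$ are finite and convex, then (3) is monotone if and only if $f_i(z,\sigma)=g_i(z)+h_i(\sigma)$ for some functions $g_i,h_i$. □

The games covered by [1, Th. 1] therefore satisfy our assumptions with $\ell_i=0$.

## IV. Semi-decentralized equilibrium seeking under mere monotonicity

Fix $\gamma_i>0$ and set
$$\hat\gamma=\frac1N\sum_i\gamma_i,\qquad\bar\gamma=\frac{\hat\gamma}N,\qquad\Lambda=\Big(\bar\gamma\sum_i\gamma_i\ell_i^2\Big)^{1/2}.$$
If $\gamma_i=\gamma$ and $\ell_i=\ell$, then $\Lambda=\gamma\ell$. Let $H_i=(I+A_i^\top A_i)/\gamma_i$, $H=\operatorname{blkdiag}(H_i)$, $\delta_{\rm c}\in(0,1/\hat\gamma)$, and
$$P=\begin{bmatrix}H&-A^\top\\-A&\frac N{\delta_{\rm c}}I\end{bmatrix}.$$
With $|x|^2:=\sum_i\|x_i\|^2/\gamma_i$, we have
$$\|w\|_P^2=|x|^2+\sum_i\frac{\|A_ix_i-\gamma_i\lambda\|^2}{\gamma_i}+N\Big(\frac1{\delta_{\rm c}}-\hat\gamma\Big)\|\lambda\|^2,\qquad\|M_ix\|^2\le\bar\gamma|x|^2.\tag{4}$$
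In particular $P\succ0$. We measure accuracy by the KKT residual
$$\operatorname{res}(w)=\inf\{\|v\|_{P^{-1}}:v\in T(w)\},$$
and write $\Delta_0$ for the $P$-distance from $w^0$ to $\operatorname{zer}T$.

### A. The Douglas–Rachford algorithm

**Algorithm 1** (from [1]). Choose $\alpha>0$, $0<\beta_{\rm c}<1/(\alpha+\bar\gamma)$, $x^0\in\Omega$ and $\lambda^0\ge0$. Set $\sigma^0=\hat x^0$ and $\mu^0=0$. With $\hat y^k=\frac1N\sum_i(A_ix_i^k-b_i)$, iterate
$$\begin{aligned}
x_i^{k+1}&=\operatorname*{argmin}_{z\in\Omega_i}\ f_i(z,\sigma^k)+\big(A_i^\top\lambda^k-\tfrac1N\mu^k\big)^\top z+\tfrac12\|z-x_i^k\|_{H_i}^2,\\
\lambda^{k+1}&=\operatorname{proj}_{\mathbb R^m_{\ge0}}\big(\lambda^k+\delta_{\rm c}(2\hat y^{k+1}-\hat y^k)\big),\\
\mu^{k+1}&=\mu^k-\beta_{\rm c}(2\hat x^{k+1}-\hat x^k-\sigma^k+\alpha\mu^k),\\
\sigma^{k+1}&=\sigma^k-\alpha\mu^{k+1}.
\end{aligned}$$

Define $\theta=\alpha\beta_{\rm c}$, $\tau=1/\beta_{\rm c}-\alpha$ and $\chi=1-\bar\gamma/\tau$. For all admissible parameters, $\theta,\chi\in(0,1)$.

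**Theorem 1.** In the aggregative case, suppose that
$$2\Lambda<\chi\,\theta^{3/2}.\tag{5}$$
Then Algorithm 1 has the following properties.

1. $w^k=\operatorname{col}(x^k,\lambda^k)$ converges to some $\operatorname{col}(x^*,\lambda^*)\in\operatorname{zer}T$, so $x^*$ is a v-GAE. Moreover, $\sigma^k\to Mx^*$, $\mu^k\to0$, and $\operatorname{res}(w^k)=o(1/\sqrt k)$.
2. If $\Omega$ has finite $H$-diameter $R$, then for all $k\ge1$,
$$\operatorname{res}(w^k)^2\le C\,\frac{\Delta_0^2+R^2\log(2k)}k,$$
where $C$ depends only on $\theta$ and $\Lambda/\chi$.
3. If $\operatorname{dist}(w,\operatorname{zer}T)\le B\operatorname{res}(w)$ near the limit for some $B>0$, then the convergence is R-linear. □

**Remark 2.** If all $\ell_i=0$, condition (5) is automatic. Any $\Lambda<1/2$ can be accommodated by taking $\theta$ near $1$ and then $\alpha$ large. The error bound in item 3 holds whenever $F$ is affine and $\Omega$ is polyhedral [11], as in monotone instances of the resource allocation game of [1]. □

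The proof rests on the following result.

**Lemma 2 (Proximal point with second-difference errors).** Let $\mathsf T$ be maximally monotone on a Euclidean space of dimension $\nu$, and let $\omega^*\in\operatorname{zer}\mathsf T$. Given $(\omega^k)_{k\ge0}$, put
$$d^0=0,\qquad d^k=\omega^k-\omega^{k-1},\qquad q^k=d^k-d^{k-1},\qquad r_k=\|\omega^k-\omega^*\|.$$
Suppose there are $\kappa\in[0,\frac12)$, $\varsigma>0$, vectors $\epsilon^k$, and numbers $S_k\ge0$ with $S_0=0$, such that for all $k\ge1$,
$$u^k:=\epsilon^k-d^k\in\mathsf T(\omega^k),\qquad\|\epsilon^k\|^2+(1+\varsigma)S_k\le\kappa^2\|q^k\|^2+S_{k-1}.\tag{6}$$
Then:

1. $\omega^k$ converges to a zero of $\mathsf T$, and $\|u^k\|=o(1/\sqrt k)$.
2. If $\langle\epsilon^k,\omega^k-\omega^*\rangle\le R\|\epsilon^k\|$ for all $k$, then $k\|u^k\|^2\le C(r_0^2+R^2\log(2k))$, with $C=C(\kappa,\varsigma)$.
3. If $\operatorname{dist}(\omega^k,\operatorname{zer}\mathsf T)=O(\|u^k\|)$, then the convergence is R-linear. □

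### B. Nash equilibria and anchoring

The next scheme replaces the dynamics of $(\sigma,\mu)$ by direct extrapolation.

**Algorithm 2.** Choose $w^{-1}=w^0\in\Omega\times\mathbb R^m_{\ge0}$ and iterate
$$\begin{aligned}
\bar w^k&=a_kw^0+(1-a_k)w^k,\qquad\tilde w^k=w^k+a_k'(w^k-w^{k-1}),\\
x_i^{k+1}&=\operatorname*{argmin}_{z\in\Omega_i}\ \varphi_i(z,M_i\tilde x^k)+(A_i^\top\bar\lambda^k)^\top z+\tfrac12\|z-\bar x_i^k\|^2_{H_i},\\
\lambda^{k+1}&=\operatorname{proj}_{\mathbb R^m_{\ge0}}\big(\bar\lambda^k+\tfrac{\delta_{\rm c}}N(A(2x^{k+1}-\bar x^k)-b)\big).
\end{aligned}$$

The coordinator receives $(\hat x^k,\hat y^k)$ and broadcasts $(M\tilde x^k,\bar\lambda^k)$. In the Nash case, agent $i$ computes $M_i\tilde x^k=M\tilde x^k-\tilde x_i^k/N$ locally.

**Theorem 2.** In either the aggregative or the Nash case, let $\Lambda<1/2$.

1. If $a_k=0$ and $a_k'=1$, all conclusions of Theorem 1 about $w^k$ hold, with $x^*$ a v-GAE or v-GNE respectively, and $C=C(\Lambda)$.
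2. If $a_k=\frac1{k+1}$ and $a_k'=\frac{k-1}{k+1}$, then $w^k$ converges to the $P$-projection of $w^0$ onto $\operatorname{zer}T$, and $\operatorname{res}(w^k)\le2\Delta_0/k$. □

The weights and the argument for item 2 are those of Li, Sun, Wang, Zhang and Zhao [5]. Our contribution to that item is their transfer to nonsmooth best responses through Lemma 1.

## V. A scalar congestion game

Take $n=m=1$, $\Omega_i=[-1,1]$, $A_i=0$, $b_i=1$, $f_i(z,\sigma)=\ell z\sigma$ with $\ell>0$, and $\gamma_i=\gamma$. The standing assumptions hold in the aggregative case.

**Proposition 2.** Consider Algorithm 1 with admissible parameters on this game.

1. If $\theta=5/6$, $\gamma\ell\ge2$ and $x_i^0=1$ for all $i$, then $x_i^k=(-1)^k$.
2. If $\gamma\ell\ge\frac{2(4-3\theta)}{3\theta}$, the linearization at the equilibrium $x=0$ has an eigenvalue smaller than $-1$. □

Thus the unrestricted steps of [1] do not carry over to monotone games. As $\theta,\chi\to1$, the range (5) tends to $\gamma\ell<1/2$, while the instability bound tends to $2/3$.

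## VI. Conclusion and outlook

Monotonicity of the game and Lipschitz coupling suffice for the semi-decentralized DR algorithm, and the same mechanism yields Nash equilibria. We do not claim that (5) is sharp. In particular, it does not certify the large steps used in the experiments of [1]. Finding the exact step-size range remains open.

## Appendix

### Proof of Lemma 1

(1) By (2), $z$ minimizes $\varphi_i(\cdot,p')-v^\top(\cdot)+\ell_i\|p-p'\|\,\|\cdot-z\|$ over $\Omega_i$. Apply the subdifferential sum rule.

For the other items, fix $x^\circ\in\Omega$. By (2),
$$\Psi(z,x)=\sum_i\big[\varphi_i(z_i,M_ix)-\varphi_i(x_i^\circ,M_ix)\big]$$
is continuous on $\Omega^2$, and it is convex in $z$. Let $\mathcal K\subseteq\Omega$ be nonempty, compact and convex, and let $\psi$ be finite and convex. Kakutani's theorem gives an $x\in\mathcal K$ that minimizes $\Psi(\cdot,x)+\psi$ over $\mathcal K$.

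(2) Put $G=F+\mathrm N_\Omega$, and fix $v^\circ\in G(x^\circ)$ and any $y$. Take $\psi=\frac12\|\cdot-y\|^2$ and $\mathcal K=\{z\in\Omega:\|z-x^\circ\|\le\varrho\}$, with $\varrho>\|y-x^\circ-v^\circ\|$. Then
$$y-x-t(x-x^\circ)\in G(x)$$
for some $t\ge0$, which can be taken zero unless $\|x-x^\circ\|=\varrho$. Monotonicity gives $\|x-x^\circ\|\le\|y-x^\circ-v^\circ\|<\varrho$. Hence $\mathrm{Id}+G$ is onto, and $G$ is maximal. Finally, $T$ is $G\times\mathrm N_{\mathbb R^m_{\ge0}}$ plus a monotone affine map.

(3) Take $\psi=0$ and $\mathcal K$ the feasible set. Slater's condition supplies a multiplier. ∎

### Proof of Proposition 1

Write $F_\sigma(x)=\prod_i\partial f_i(x_i,\sigma)$. Monotonicity of (3) means that the union of the graphs of all $F_\sigma$ is monotone. Each $F_\sigma$ is maximal, so this holds exactly when they all coincide. Finite convex functions have the same subdifferential exactly when they differ by a constant. ∎

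### Proof of Lemma 2

Throughout, $c$ and $C$ denote positive constants depending only on $\kappa$ and $\varsigma$.

**Step 1: a decreasing potential.** Fix $t>2$ with $t\kappa^2<\frac12$. Adding a storage term to the potential of [7], define
$$V_k=\|u^k\|^2+\|\epsilon^k\|^2+tS_k,\qquad E_k=\|q^k\|^2+\|\epsilon^k\|^2+S_k.$$
Note that $\frac12\|d^k\|^2\le V_k\le2\|d^k\|^2+CE_k$. By monotonicity,
$$0\le2\langle u^{k+1}-u^k,d^{k+1}\rangle=\|u^k\|^2-\|u^{k+1}\|^2+\|\epsilon^{k+1}\|^2-\|q^{k+1}+\epsilon^k\|^2.$$
Use $\|q+\epsilon\|^2\ge\frac12\|q\|^2-\|\epsilon\|^2$, and add $t$ times the inequality in (6) at index $k+1$. This gives
$$V_{k+1}+cE_{k+1}\le V_k,\qquad\sum_{k=K+1}^{K+L}\sqrt{E_k}\le C\sqrt{L(V_K-V_{K+L})}\tag{7}$$
for $k,K,L\ge1$, the second bound following by Cauchy–Schwarz.

For every point $z$,
$$2\langle u^k,\omega^k-z\rangle=\|\omega^{k-1}-z\|^2-\|\omega^k-z\|^2-\|d^k\|^2+2\langle\epsilon^k,\omega^k-z\rangle.\tag{8}$$
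If $z\in\operatorname{zer}\mathsf T$, the left side is nonnegative. For such $z$, nonexpansiveness of the resolvent also gives
$$\|\omega^k-z\|\le\|\omega^{k-1}-z\|+\|\epsilon^k\|.\tag{9}$$

At $k=1$ we have $\|\epsilon^1\|\le\kappa\|d^1\|$. Hence $\langle u^1,\omega^1-\omega^*\rangle\ge0$ implies $\|d^1\|\le3r_0$, and $V_1+E_1\le Cr_0^2$. If $r_0=0$ the sequence is constant, so assume $r_0>0$.

**Step 2: polynomial decay.** Let $z\in\operatorname{zer}\mathsf T$, $r=\|\omega^K-z\|$, and $Y=\sum_{k=K+1}^{K+L}\|\epsilon^k\|$. By (8) and (9),
$$\sum_{k=K+1}^{K+L}\|d^k\|^2\le r^2+2Y(r+Y)\le2r^2+3Y^2.$$
Together with (7), this yields
$$LV_{K+L}\le\sum_{k=K+1}^{K+L}V_k\le4r^2+CL(V_K-V_{K+L})+CV_K.$$
Thus, for some $\vartheta=\vartheta(\kappa,\varsigma)\in(0,1)$,
$$V_{K+L}\le\vartheta V_K+\frac CL\big(\operatorname{dist}(\omega^K,\operatorname{zer}\mathsf T)^2+V_K\big).\tag{10}$$

Put $Z_K=V_K+\varepsilon r_K^2/K$ with $\varepsilon\in(0,1]$. For an integer $a\ge2$, (7) and (9) give $r_{aK}^2\le2r_K^2+CaKV_K$. With (10),
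$$Z_{aK}\le\Big(\vartheta+C\varepsilon+\frac Ca\Big)V_K+\frac Ca\frac{r_K^2}K.$$
Choose $\varepsilon$ small and then $a$ large, so that $Z_{aK}\le\frac{1+\vartheta}2Z_K$ for all $K$. Define the positive, nondecreasing sequence
$$D_K=\max_{1\le k\le K}(r_k^2+kV_k)^{1/2}.$$
Iterating the contraction and using that $V_k$ is nonincreasing, we obtain $c_0=c_0(\kappa,\varsigma)\in(0,\frac12]$ such that
$$\|u^k\|\le C\Big(\frac Kk\Big)^{c_0}\frac{D_K}{\sqrt K}\quad(k\ge K).\tag{11}$$
Also, by (7) and (9), $r_k\le CD_K$ for $1\le k\le3K$.

**Step 3: few dyadic scales have a large residual.** Let
$$\rho_j=\frac{\sqrt{2^jV_{2^{j+1}}}}{D_{2^j}}\in[0,1].$$
We claim that
$$\sum_{j\ge0}\rho_j\le C\nu^2.\tag{12}$$
The idea is that a large $\rho_j$ makes the trajectory move in a direction almost orthogonal to its motion at much later scales. The dimension limits how often this can happen.

Let $\eta=2^{-s}$ for an integer $s\ge s_0$, where $s_0=s_0(\kappa,\varsigma)$ is sufficiently large. Put $h=\lceil10\nu s/c_0\rceil$, so that $2^{-h/2}\le2^{-c_0h}\le\eta^{10\nu}$. Suppose there are indices $j_0,\dots,j_\nu$ with
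$$j_0\ge h,\qquad j_{i+1}-j_i\ge h,\qquad\rho_{j_i}\ge\eta.$$
Write $K_i=2^{j_i}$. For $i=\nu,\nu-1,\dots,0$, we construct times $k_i,k_i'\in(K_i,3K_i]$ and a unit vector $v_i$ such that the chords $p_i=(\omega^{k_i}-\omega^{k_i'})/D_{K_i}$ satisfy
$$\|p_i\|\le C,\qquad\langle v_i,p_i\rangle\ge\frac{\eta^3}4,\qquad\sum_{l>i}|\langle v_i,p_l\rangle|\le C\nu\eta^{10\nu-1}.\tag{13}$$
The first bound holds for any such times, by Step 2.

Suppose the later chords have been chosen. Set $K=K_i$, $D=D_K$ and $L=\lceil\eta^2\sqrt K\rceil$. Since $K^{-1/2}\le\eta^{10\nu}$, we have $L\le2\eta^2\sqrt K\le K$. All averages below are over the integers $k\in(K,2K]$. By (7), the average of
$$Q_k=\sum_{l=k}^{k+L}\sqrt{E_l}$$
is at most $C(L+1)D/K\le C\eta^2D/\sqrt K$.

Let $z=\omega^{k'}$ be an endpoint of a later chord, so $k'\in\{k_l,k_l'\}$ with $l>i$. Put $D_z=D_{K_l}\ge D$. Then $\|\omega^k-z\|\le CD_z$ for $K\le k\le2K$. Monotonicity and (11) give
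$$\langle u^k,\omega^k-z\rangle\ge\langle u^{k'},\omega^k-z\rangle\ge-C\eta^{10\nu}DD_z/\sqrt K.$$
On the other hand, sum (8) over $(K,2K]$. Both $\|\omega^K-\omega^{2K}\|$ and $\sum_{k=K+1}^{2K}\|\epsilon^k\|$ are at most $CD$, so
$$\sum_{k=K+1}^{2K}\langle u^k,\omega^k-z\rangle\le CDD_z.$$
Since $|y|=y+2\max\{-y,0\}$ for real $y$, these two bounds show that
$$Q_k'=\sum_z\frac{|\langle u^k,\omega^k-z\rangle|}{D_z}$$
has average at most $C\nu\eta^{10\nu}D/\sqrt K$. The sum runs over the at most $2\nu$ later endpoints.

By Markov's inequality, there is a $k\in(K,2K]$ at which both $Q_k$ and $Q_k'$ are at most three times their averages. For this $k$,
$$\|u^k\|^2\ge V_{2K}-tQ_k^2\ge(\eta^2-C\eta^4)D^2/K.$$
For $s_0$ large, it follows that $\|u^k\|\ge\eta D/(2\sqrt K)\ge2Q_k$.

Take $k_i=k$, $k_i'=k+L$ and $v_i=u^k/\|u^k\|$. For $k<l\le k+L$,
$$\|d^l+u^k\|=\|d^l-d^k+\epsilon^k\|\le Q_k.$$
Therefore $\langle v_i,p_i\rangle\ge L\|u^k\|/(2D)\ge\eta^3/4$. Also $\sum_{l>i}|\langle v_i,p_l\rangle|\le Q_k'/\|u^k\|$. This proves (13).

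The $\nu+1$ chords satisfy a nontrivial relation $\sum_l\zeta_lp_l=0$. Choose $i$ maximizing $|\zeta_i|\eta^{4i}$, so that $|\zeta_l|\le|\zeta_i|\eta^{4(i-l)}$. Taking the inner product with $v_i$ and dividing by $|\zeta_i|$ gives
$$\frac{\eta^3}4\le C\sum_{l<i}\eta^{4(i-l)}+C\nu\eta^{10\nu-1}\eta^{-4\nu}\le C\eta^4,$$
where we used $\nu\eta^\nu\le1$. This is impossible for $s_0$ large.

Consequently, each residue class modulo $h$ contains at most $\nu$ indices $j\ge h$ with $\rho_j\ge\eta$. Hence
$$\#\{j:\rho_j\ge2^{-s}\}\le(\nu+1)h\le C\nu^2s\qquad(s\ge s_0).$$
Summing over the levels $2^{-s}$ proves (12).

**Step 4: convergence.** By (7),
$$\sum_{2^{j+1}<k\le2^{j+2}}\|\epsilon^k\|+\max_{2^{j+1}\le k<2^{j+2}}\sqrt{kV_k}\le C\rho_jD_{2^j}.\tag{14}$$
With (9) and the initial estimate, this gives
$$D_{2^J}\le Cr_0+C\sum_{j<J}\rho_jD_{2^j}.$$
The discrete Gronwall inequality and (12) yield $\sup_KD_K\le Ce^{C\nu^2}r_0$. Now (12) and (14) imply $\sum_k\|\epsilon^k\|<\infty$ and $kV_k\to0$.

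The bounded sequence $(\omega^k)$ has a cluster point, which is a zero because $u^k\to0$ and the graph of $\mathsf T$ is closed. By (9) and summability of the errors, the whole sequence converges to it. This proves item 1.

**Step 5: the remaining rates.** Let $X=\sum_{k=1}^KV_k$. Summation by parts in (7) gives $\sum_{k<K}kE_{k+1}\le CX$. Since $\|\epsilon^1\|^2\le X$, Cauchy–Schwarz gives $\sum_{k\le K}\|\epsilon^k\|\le C\sqrt{X\log(2K)}$. Under the hypothesis of item 2, (8) then yields
$$X\le2\sum_{k\le K}\|d^k\|^2+Cr_0^2\le Cr_0^2+CR\sqrt{X\log(2K)}.$$
Thus $K\|u^K\|^2\le X\le C(r_0^2+R^2\log(2K))$.

Under the hypothesis of item 3, (10) gives $V_{K+L}\le\frac{1+\vartheta}2V_K$ for a fixed large $L$ and all large $K$. Hence $V_k$ and $\|d^k\|$ decay geometrically. ∎

### Proof of Theorem 1

We write the algorithm as an inexact preconditioned proximal-point iteration, verify (6), and translate the conclusions. Such preconditioning is standard for primal-dual methods; see [2].

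**(1) Reformulation.** Set $s^k=\sigma^{k-1}$ for $k\ge1$, $s^0=s^{-1}=\sigma^0$, and $x^{-1}=x^0$. Then $s^k-s^{k-1}=-\alpha\mu^{k-1}$ for $k\ge1$. For $\omega=\operatorname{col}(x,\lambda,s,\mu)$, define
$$\mathcal T(\omega)=\begin{bmatrix}F(x)+\mathrm N_\Omega(x)+A^\top\lambda-M^\top\mu\\\mathrm N_{\mathbb R^m_{\ge0}}(\lambda)+b-Ax\\\mu\\Mx-s\end{bmatrix},\qquad
\Phi=\begin{bmatrix}H&-A^\top&0&M^\top\\-A&\frac N{\delta_{\rm c}}I&0&0\\0&0&\frac1\alpha I&-I\\M&0&-I&\frac1{\beta_{\rm c}}I\end{bmatrix}.$$
Unlike the extended operator in [1], $\mathcal T$ evaluates the costs at the true average. It is $T\times0$ plus a skew linear map, hence maximally monotone. Its zeros are the lifts $w^\uparrow:=\operatorname{col}(x,\lambda,Mx,0)$ of the zeros of $T$. By (4),
$$\|\omega\|_\Phi^2=\|w\|_P^2-\frac{\|Mx\|^2}\tau+\tau\Big\|\mu+\frac{Mx}\tau\Big\|^2+\frac{\|s-\alpha\mu\|^2}\alpha\ge\chi|x|^2,\tag{15}$$
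and $\Phi\succ0$.

Let $e^k=s^k-\hat x^k$. Apply Lemma 1(1) to the optimality condition for $x_i^k$. Together with the three central updates, this gives, row by row,
$$\operatorname{col}(\xi^k,0,0,0)-\Phi(\omega^k-\omega^{k-1})\in\mathcal T(\omega^k),\qquad\|\xi_i^k\|\le\ell_i\|e^k\|.$$
In the $\Phi$-inner product, this is the inclusion in (6), with $\mathsf T=\Phi^{-1}\mathcal T$ and $\epsilon^k=\Phi^{-1}\operatorname{col}(\xi^k,0,0,0)$. Write $\hat q^k=\hat x^k-2\hat x^{k-1}+\hat x^{k-2}$. From (4), (15) and duality of norms,
$$\|\epsilon^k\|_\Phi^2\le\frac1\chi\sum_i\gamma_i\|\xi_i^k\|^2\le\frac{\Lambda^2}{\chi\bar\gamma}\|e^k\|^2,\qquad\|\hat q^k\|^2\le\frac{\bar\gamma}\chi\|q^k\|_\Phi^2.\tag{16}$$

**(2) The prediction error.** Put $\bar\theta=1-\theta$. Eliminating $\mu$ from the central updates gives, for $k\ge1$,
$$s^k=\bar\theta(2s^{k-1}-s^{k-2})+\theta(2\hat x^{k-1}-\hat x^{k-2}).\tag{17}$$
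Equivalently, $e^k-2\bar\theta e^{k-1}+\bar\theta e^{k-2}=-\hat q^k$, with $e^0=e^{-1}=0$. Let
$$W_k=\theta\bar\theta\big(\|e^k-e^{k-1}\|^2+\theta\|e^k\|^2\big).$$
Expanding the squares verifies the identity
$$\|\hat q^k\|^2=\theta^3\|e^k\|^2+\bar\theta\|e^k-(1+\bar\theta)e^{k-1}+e^{k-2}\|^2+W_k-W_{k-1}.$$

By (5), $\varsigma:=\frac14(\theta^3-4\Lambda^2/\chi^2)$ lies in $(0,\frac14)$. Put $W_k'=W_k+\varsigma\|e^k\|^2$. Since $\theta\bar\theta\le\frac14$, we have $W_k'\le\|e^k\|^2+\|e^{k-1}\|^2$. The identity therefore implies
$$(\theta^3-2\varsigma)\|e^k\|^2+(1+\varsigma)W_k'\le\|\hat q^k\|^2+W_{k-1}'.$$
Combining this with (16) proves (6), with
$$S_k=\frac{\Lambda^2W_k'}{\chi\bar\gamma(\theta^3-2\varsigma)},\qquad\kappa^2=\frac{\Lambda^2}{\chi^2(\theta^3-2\varsigma)}<\frac14.$$

**(3) Conclusions.** Since $\alpha+\bar\gamma<1/\beta_{\rm c}$,
$$\|w^\uparrow\|_\Phi^2=\|w\|_P^2+\|Mx\|^2/\alpha\le\|w\|_P^2/\theta.$$
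For some $v^k\in T(w^k)$,
$$\Phi u^k=\operatorname{col}(v^k,0,0)+\operatorname{col}(-M^\top\mu^k,0,\mu^k,-e^k).$$
Hence $\langle u^k,w^\uparrow\rangle_\Phi=(v^k)^\top w$ for every $w$, and so $\operatorname{res}(w^k)\le\theta^{-1/2}\|u^k\|_\Phi$. Item 1 follows from Lemma 2(1).

For item 2, let $\omega^*$ be the lift of the zero $P$-nearest to $w^0$. Since $\omega^0=(w^0)^\uparrow$, we have $r_0^2\le\Delta_0^2/\theta$. Moreover,
$$\langle\epsilon^k,\omega^k-\omega^*\rangle_\Phi=\langle\epsilon^k,\operatorname{col}(x^k-x^*,0,0,0)\rangle_\Phi\le R\|\epsilon^k\|_\Phi,$$
so Lemma 2(2) applies.

For item 3, $\mu^k$ and $-e^k$ are blocks of $\Phi u^k$. The assumed error bound thus gives $\operatorname{dist}(\omega^k,\operatorname{zer}\mathcal T)=O(\|u^k\|_\Phi)$, and Lemma 2(3) applies. ∎

### Proof of Theorem 2

Work in the $P$-inner product. The optimality conditions, Lemma 1(1) and (4) give
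$$u^{k+1}:=\epsilon^{k+1}+\bar w^k-w^{k+1}\in P^{-1}T(w^{k+1}),\qquad\|\epsilon^{k+1}\|\le\Lambda\|w^{k+1}-\tilde w^k\|,$$
where $\epsilon^k=P^{-1}\operatorname{col}(\xi^k,0)$. Also $\operatorname{res}(w^k)\le\|u^k\|$.

(1) This is (6) with $\kappa=\Lambda$, $\varsigma=1$ and $S_k=0$. Conclude as for Theorem 1.

(2) We follow [5, §2]. Put $U_k=ku^k$ and $\mathcal E_k=k\epsilon^k$, with $U_0=\mathcal E_0=0$, and let $d^k=w^k-w^{k-1}$. Then
$$U_k-\mathcal E_k=w^0-w^k-(k-1)d^k=w^0-w^{k-1}-kd^k,$$
$$\pi_k:=(k+1)(w^{k+1}-\tilde w^k)=(U_k-\mathcal E_k)-(U_{k+1}-\mathcal E_{k+1}).$$
For $\mathcal L_k=\frac12\|U_k\|^2+\frac12\|\mathcal E_k\|^2+\langle U_k,w^k-w^0\rangle$, these identities give
$$\mathcal L_k-\mathcal L_{k+1}=\langle kU_{k+1}-(k+1)U_k,d^{k+1}\rangle+\tfrac12\|\pi_k+\mathcal E_k\|^2+\tfrac12\|\mathcal E_k\|^2-\|\mathcal E_{k+1}\|^2.$$
The first term vanishes for $k=0$ and is nonnegative for $k\ge1$ by monotonicity. The others sum to at least $(\frac14-\Lambda^2)\|\pi_k\|^2$. Monotonicity at the zero nearest to $w^0$ now gives
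$$0=\mathcal L_0\ge\mathcal L_k\ge\tfrac12\|U_k\|^2-\Delta_0\|U_k\|\ge-\tfrac12\Delta_0^2.$$
Hence $\|u^k\|\le2\Delta_0/k$, and $\sum_k\|\pi_k\|^2<\infty$, so $\mathcal E_k\to0$.

Let $\breve w^0=w^0$ and $\breve w^{k+1}=(\mathrm{Id}+P^{-1}T)^{-1}\big(\frac{w^0+k\breve w^k}{k+1}\big)$. By [10], $\breve w^k$ converges to the stated projection. Nonexpansiveness gives
$$(k+1)\|w^{k+1}-\breve w^{k+1}\|\le k\|w^k-\breve w^k\|+\|\mathcal E_{k+1}\|.$$
Summing shows that $w^k-\breve w^k\to0$. ∎

### Proof of Proposition 2

From a symmetric start, all agents share a scalar strategy $x^k$. It obeys (17) and
$$x^k=\operatorname{proj}_{[-1,1]}\Big(x^{k-1}-\gamma\ell s^k-\frac{\bar\gamma}\alpha(s^k-s^{k-1})\Big).\tag{18}$$

(1) Suppose $x^l=(-1)^l$ for $0\le l<k$. By (17), $t^l=s^l+\frac53(-1)^l$ satisfies $t^l=(2t^{l-1}-t^{l-2})/6$ for $2\le l\le k$. This recursion starts with $t^0=\frac83$ and $t^1=t^2=-\frac23$. Therefore $|t^l|\le\frac23$ and $(-1)^ls^l\le-1$ for $1\le l\le k$. Since $s^1=s^0$, we also have $(-1)^k(s^k-s^{k-1})\le0$. Thus $(-1)^k$ times the argument of the projection in (18) is at least $\gamma\ell-1\ge1$, and $x^k=(-1)^k$.

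(2) Near zero the projection is inactive. Equations (17) and (18) have a nonzero solution proportional to $\zeta^{-k}$ whenever $\zeta\neq0$ is a root of
$$(1-\zeta)(1-2\bar\theta\zeta+\bar\theta\zeta^2)+\theta(2\zeta-\zeta^2)\Big(\gamma\ell+\frac{\bar\gamma}\alpha(1-\zeta)\Big).$$
This polynomial equals $1$ at $\zeta=0$. At $\zeta=-1$ it equals $2(4-3\theta)-3\theta(\gamma\ell+2\bar\gamma/\alpha)<0$. It therefore has a root in $(-1,0)$. ∎
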